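# A Short Proof of the Submodular Decomposition for Discount Allocation in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discount allocation for benefit maximization, a seller offers discounts to some users of a social network and earns a benefit from each pair of users that the resulting cascade activates. Gao, Gu and Wang wrote the expected benefit as a difference of two explicit monotone submodular functions. Their assumptions are the independent cascade model, nonnegative symmetric benefits, and adoption probabilities that do not decrease with the discount. We give a short, self-contained proof of this theorem for the same two functions under the same assumptions. Both functions are nonnegative combinations of probabilities that the cascade hits a given set of users. The marginal gain of such a probability is the probability of a single event, from which monotonicity and submodularity can be read off together.

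**Keywords:** Social Networks; Discount; Benefit Maximization; Difference of Submodular Functions; Hitting Probability.

## 1 Introduction

Viral marketing relies on early adopters to spread a product through a social network. In the formulation of Kempe et al. [1], the seller chooses seed users and is rewarded for the number of users who finally become active. Under the independent cascade (IC) model, the expected reward is monotone and submodular.

Gao, Gu and Wang [2] study a campaign that differs in two respects. The seller offers discounts, which may be refused, and the reward comes from pairs of active users, as in an online game. The resulting objective $f$ is not submodular in general. Their main theorem writes it as $f_1-f_2$, where $f_1$ and $f_2$ are explicit, monotone and submodular. This makes the methods of Iyer and Bilmes [3] available.

The proof in [2] consists of four arguments, one for each property of each function. They follow sums over active and inactive users as the strategy grows. We instead fix one pair of users and ask whether the cascade reaches it. Our contributions are the following.

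- We prove the full decomposition theorem (equation (8) and Theorems 3 and 4 of [2]) from one formula for a marginal gain. As in [2], we assume the IC model, nonnegative symmetric benefits and nondecreasing adoption probabilities. No earlier submodularity theorem is used.
- We observe that the same argument covers any live-edge diffusion model, and nonnegative benefits that are paid when all members of a group are active. Adoption probabilities are again assumed nondecreasing.

## 2 Related Work

Kempe et al. [1] introduced live-edge graphs and used them to show that the influence spread is submodular. Borgs et al. [4] examined the cascade from the side of a fixed target user. Wang et al. [5] studied benefits on edges with two active endpoints, for deterministic seed sets, and expressed their objective edge by edge through reachability events. They proved submodularity of an upper bound that corresponds to $B_1/2$ below, and they mention the bound that corresponds to $B_2$. Gao et al. [6] gave a decomposition into submodular functions for a related seed-set problem with interactions. We have not examined the proof in [6].

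For discounts, Tang and Yuan [7] proved that the expected number of active users is submodular in the set of user–discount pairs. The device of one uniform random number per user, which [2] adopts and we also use, is theirs. Mossel and Roch [8] proved that, in threshold models with monotone submodular activation functions, the expectation of a monotone submodular function of the final active set is monotone and submodular in the seed set. Guo et al. [9, Lemma 5] transfer such properties from seed sets to marketing strategies with diminishing returns. These two results offer another route to the theorem, but one that rests on considerably longer arguments.

Every set function is a difference of submodular functions [10], a fact that says nothing about the particular functions of [2]. The submodularity of hitting probabilities of a random set goes back to Choquet [11]. Thus the problem, the two functions and the theorem belong to [2], and our tools are standard. Our contribution is to express both functions through hitting probabilities, which removes the rest of the calculation.

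## 3 Problem Formulation

This section recalls the model of [2] and shows why a decomposition is needed.

### 3.1 Discount Allocation for Benefit Maximization

Let $G=(V,E)$ be a finite directed graph with a probability $p_{uv}$ on each edge. In the IC model, a newly active user $u$ makes one attempt to activate each inactive out-neighbor $v$, and succeeds independently with probability $p_{uv}$. We write $I(S)$ for the final active set when the seed set is $S$.

Each unordered pair of distinct users has a benefit $b(u,v)=b(v,u)\ge 0$, and $b(u,u)=0$. Sums over $\{u,v\}$ run over such pairs.

Let $D$ be a finite set of nonnegative discounts. Each user $v$ has a nondecreasing adoption probability $p_v:D\cup\{0\}\to[0,1]$. Normally $p_v(0)=0$, but we do not need this. A strategy is a subset $C$ of $W=V\times D$. Let $d_v(C)$ be the largest discount that $C$ offers to $v$, or $0$ if there is none. Users become seeds independently, so the seed set equals $S$ with probability

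$$Pr(S,C)=\prod_{v\in S}p_v(d_v(C))\prod_{v\in V\setminus S}\bigl(1-p_v(d_v(C))\bigr).$$

The expected benefits of a seed set and of a strategy are

$$B(S)=\mathbb E\Big[\sum_{\{u,v\}\subseteq I(S)}b(u,v)\Big],\qquad f(C)=\sum_{S\subseteq V}Pr(S,C)\,B(S).$$

**Definition 1** (Discount Allocation for Benefit Maximization [2]). *Given a budget $H$, maximize $f(C)$ over the strategies with $\sum_{v\in V}d_v(C)\le H$.*

The budget plays no part below. All functions are considered on the whole of $2^W$.

### 3.2 Modularity of Objective Function

For $g:2^W\to\mathbb R$, the marginal gain of $x\in W$ at $C$ is $g(C\cup\{x\})-g(C)$. The function is *monotone* if all marginal gains are nonnegative. It is *submodular* if, for each $x$, the marginal gain does not increase as $C$ grows. Both properties are preserved by nonnegative linear combinations.

For example, take two isolated users with benefit $1$ who become seeds exactly when they receive an offer. Making offers to zero, one and two users gives $f=0,0,1$, so $f$ is not submodular. However,

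$$(0,0,1)=(0,1,2)-(0,1,1).$$

The first term counts the active members of the pair, and the second records whether it has any. The proof applies this identity to every pair.

## 4 Decomposition

The functions introduced in [2] are

$$B_1(S)=\mathbb E\Big[\sum_{u\in I(S)}\sum_{v\in V}b(u,v)\Big],$$

$$B_2(S)=\mathbb E\Big[\sum_{\{u,v\}\subseteq I(S)}b(u,v)+\sum_{u\in I(S)}\sum_{v\in V\setminus I(S)}b(u,v)\Big],$$

$$f_i(C)=\sum_{S\subseteq V}Pr(S,C)\,B_i(S),\qquad i=1,2.$$

Following [1, 7], we make all random choices in advance and independently, and use the same choices for every strategy.

**Definition 2** (Seeding realization). *Each user $v$ draws $r_v$ uniformly from $(0,1]$. The seed set of $C$ is $S(C)=\{v: r_v\le p_v(d_v(C))\}$.*

**Definition 3** (Diffusion realization). *Each edge $(u,v)$ is live with probability $p_{uv}$. The active set $A(C)$ consists of $S(C)$ and all users reachable from it along live edges.*

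These definitions reproduce the campaign. The set $S(C)$ equals $S$ with probability $Pr(S,C)$ and is independent of the live edges. The IC process tries each edge at most once, so we may let an attempt succeed exactly when its edge is live. The users active after $t$ rounds are then those within $t$ live edges of a seed. Hence $f(C)$, $f_1(C)$ and $f_2(C)$ are the expectations of the bracketed sums in $B$, $B_1$ and $B_2$, with $A(C)$ in place of $I(S)$.

**Theorem 1** (Gao, Gu and Wang [2]). *Under the IC model, with nonnegative symmetric benefits and nondecreasing adoption probabilities, $f=f_1-f_2$, and both $f_1$ and $f_2$ are monotone and submodular on $2^W$.*

*Proof.* For $T\subseteq V$, define the hitting probability

$$h_T(C)=\Pr[\,A(C)\text{ meets }T\,].$$

The sum in $B_1$ counts a pair once for each active member. The sum in $B_2$ counts it once if it has an active member. Therefore

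$$f_1=\sum_{\{u,v\}}b(u,v)\bigl(h_{\{u\}}+h_{\{v\}}\bigr),\qquad f_2=\sum_{\{u,v\}}b(u,v)\,h_{\{u,v\}}. \tag{1}$$

Since $h_{\{u\}}+h_{\{v\}}-h_{\{u,v\}}$ is the probability that both $u$ and $v$ are active, $f=f_1-f_2$.

We have $d_v(C\cup C')=\max\{d_v(C),d_v(C')\}$, and $p_v$ is nondecreasing, so $S(C\cup C')=S(C)\cup S(C')$. Reachability preserves unions, so in every realization

$$A(C\cup C')=A(C)\cup A(C'). \tag{2}$$

Consequently, for every $x\in W$,

$$h_T(C\cup\{x\})-h_T(C)=\Pr[\,A(\{x\})\text{ meets }T\text{ and }A(C)\text{ does not}\,]. \tag{3}$$

This probability is nonnegative. It does not increase as $C$ grows, because by (2) the set $A(C)$ can only grow. Thus each $h_T$ is monotone and submodular, and by (1) so are $f_1$ and $f_2$. □

It is worth noting which work has disappeared. In [2], the two sums in $B_2$ are kept apart. When the second member of a pair becomes active, the pair moves from one sum to the other, although its contribution is unchanged. To track these moves, [2] splits and compares two marginal gains for submodularity, and separately matches three sums against two for monotonicity. The function $f_1$ receives two further arguments. In (1) each pair stays in one term, and (3) replaces all four arguments.

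## 5 Extension

Equations (2) and (3) use neither independence nor the size of $T$. The same proof therefore gives more.

**Corollary 1.** *Let the adoption probabilities be nondecreasing. Let the numbers $r_v$ and the live edges have any joint distribution that does not depend on the strategy, and define $A(C)$ and $h_T$ as above. Give each nonempty group $Q\subseteq V$ a benefit $b(Q)\ge0$. Then*

$$\sum_Q b(Q)\Pr[Q\subseteq A(C)]=\sum_Q b(Q)\sum_{\substack{T\subseteq Q\\ |T|\text{ odd}}}h_T(C)\;-\;\sum_Q b(Q)\sum_{\substack{T\subseteq Q\\ |T|\text{ even}}}h_T(C),$$

*and both double sums on the right are monotone and submodular in $C$.*

*Proof.* Each $h_T$ is monotone and submodular by (2) and (3). By inclusion–exclusion,

$$\Pr[Q\subseteq A(C)]=\sum_{T\subseteq Q}(-1)^{|T|}\bigl(1-h_T(C)\bigr).$$

The constant terms cancel because $Q\ne\emptyset$. Multiply by $b(Q)$ and sum over $Q$. □

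When only pairs carry benefit, the two double sums are exactly those in (1), since $h_\emptyset=0$. So the functions of [2] are the odd and even parts of inclusion–exclusion. For a larger group $Q$ the formula has $2^{|Q|}-1$ terms with $T\neq\emptyset$.

The corollary includes the linear threshold model. Kempe et al. [1] showed that its final active set is distributed as the set reachable from the seeds when each user independently keeps at most one incoming edge, chosen with probability equal to its weight.

## 6 Conclusion

We reproved the decomposition theorem of Gao, Gu and Wang under its original assumptions. Counting pair by pair expresses both functions through hitting probabilities, and one formula for the marginal gain gives both required properties. The functions themselves are unchanged, so the procedures built on them in [2] are unaffected, and we claim no new algorithmic guarantee.
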